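# How Much Can Irrelevant Regressors Help a Kernel Regression Estimator?

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how far the untrimmed mean squared error of the Gaussian-kernel local constant estimator can be lowered by adding conditionally irrelevant regressors, even ones designed with knowledge of the regression function. The answer depends on the distribution of the conditional mean. With nondegenerate errors and a fixed number of regressors, no rate faster than $n^{-6/7}$ is possible unless that distribution is singular, and none faster than $n^{-4/5}$ if it has a density in $L^{5/3}$. For smooth densities on an interval that behave like the power $\gamma-1$ of the distance to the endpoints, with $\gamma\ne2/5$, the best rate is exactly $n^{-\theta}$, where $\theta=\max\{4/5,(6+3\gamma)/(7+5\gamma)\}$. One irrelevant regressor attains it. Further ones lower the error exponentially in their number, until it reaches a floor of order $n^{-1}\log n$. Under normal errors and polynomial bounds on the regressors and inverse bandwidths, the bounds extend to cross-validated bandwidths, up to an additive $O(n^{-1}\log n)$ per regressor.

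## I. Introduction and Background

Hall, Li, and Racine (2007) showed that least squares cross-validation smooths a regressor out of a local constant regression when that regressor is independent of the response and of the relevant regressors. They also considered a weaker notion of irrelevance, conditional independence, which they examined by simulation. The weaker notion admits any transformation of the relevant regressors, and any noise whose distribution depends on them. Such regressors carry no new information. They do change the kernel weights, however, so the estimator may be better off keeping them. How much better off can it be?

Later work has kept the regression on the relevant variables as its benchmark. Conn and Li (2019) and Moriyama (2026) give upper bounds for matrix bandwidths in terms of the number of relevant directions. The literature on bias reduction suggests that this benchmark could be far from the limit. Park et al. (1997) use a pilot estimate of the regression function as a regressor, Hall and Turlach (1999) reweight the observations, Choi, Hall, and Rousson (2000) adjust the data before smoothing, and Noh et al. (2017) adapt the metric to the evaluation point. These papers analyze particular constructions. We know of no lower bound that covers every choice of regressors.

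We give such a bound, and show that it is sharp over a class of smooth models. It requires no smoothness, and it holds for each individual model rather than in a minimax sense. Its source is the symmetry of the kernel, which prevents the bias from being canceled everywhere at once. Section II states the results, section III gives examples and limitations, and the appendix contains the proofs.

## II. The Best Risk Attainable with Irrelevant Regressors

Let $(X_i,Y_i)$, $1\le i\le n$, be i.i.d., with $X=(\bar X,\tilde X)\in\mathbb R^p\times\mathbb R^r$ and $k=p+r$. The law of $(\bar X,Y)$ is fixed. Writing $V=\bar g(\bar X)$, we assume throughout that

$$Y=V+u,\qquad E(u|\bar X)=0,\qquad 0<\sigma_0^2\le E(u^2|\bar X)\le\sigma_1^2<\infty. \tag{1}$$

The regressors $\tilde X$ are irrelevant in the sense of condition (2) of Hall et al. (2007):

$$\tilde X\text{ and }Y\text{ are independent given }\bar X. \tag{2}$$

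The conditional law of $\tilde X$ is otherwise arbitrary. It may be degenerate, and it may depend on $n$ and on $\bar g$.

We use the Gaussian product kernel, with $t_s=1/(2h_s^2)\ge0$, so that $t_s=0$ smooths out the $s$th regressor. Set $W_{ii}=0$ and, for $j\neq i$,

$$W_{ij}=\exp\Big\{-\sum_{s=1}^kt_s(X_{is}-X_{js})^2\Big\},\qquad d_i=\sum_jW_{ij},\qquad S_{ij}=W_{ij}/d_i.$$

The discrete kernels of Hall et al. with $\lambda_s>0$ are of this form once the categories are coded as dummies, each dummy counting as one regressor. The leave-one-out estimator is $\hat g_{-i}=\sum_jS_{ij}Y_j$. Define

$$CV(t)=\frac1n\sum_i(Y_i-\hat g_{-i})^2,\qquad L(t)=\frac1n\sum_i(\hat g_{-i}-V_i)^2.$$

For nonrandom $t$, $EL(t)$ is the out-of-sample mean squared error of the estimator based on $n-1$ observations. Our object is

$$R_n(r)=\inf EL(t),$$

where the infimum is over all nonrandom $t$ and all $r$-dimensional $\tilde X$ satisfying (2). Clearly $R_n(r)$ is nonincreasing in $r$. Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$, $r$, $t$, or the choice of $\tilde X$.

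Let $\mu$ be the law of $V$, and let $\rho$ be its density when one exists. We consider three conditions, each with an exponent $\theta$:

$$\mu\text{ is not singular with respect to Lebesgue measure};\qquad\theta=\tfrac67, \tag{3a}$$

$$P\{\rho(V)>y\}\le Cy^{-\gamma/(1-\gamma)}\text{ for all }y>0,\text{ where }0<\gamma<\tfrac25;\qquad\theta=\tfrac{6+3\gamma}{7+5\gamma}, \tag{3b}$$

$$\textstyle\int\rho^{5/3}<\infty;\qquad\theta=\tfrac45. \tag{3c}$$

**Theorem 2.1** *Assume (1), (2), and one of (3a)–(3c). There are events $\Omega_n$, determined by $V_1,\ldots,V_n$ and with probability tending to 1, on which*

$$E\{L(t)\mid X_1,\ldots,X_n\}\ge C^{-k}n^{-\theta}\quad\text{for all }t.$$

*Hence $R_n(r)\ge C^{-k}n^{-\theta}$ for all large $n$ and all $r$.*

Thus $o(\log n)$ regressors cannot improve on the exponent $\theta$, even if $V$ itself is among them. To see why, fix a level $v$. Since $W_{ij}=W_{ji}$, the pulls that observations above $v$ exert on one another cancel when their biases are added with weights $d_i$. Only the downward pull from observations below $v$ remains. It cannot be small unless the neighborhoods are small, and then the variance is large.

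The dependence on $k$ cannot be dropped.

**Theorem 2.2** *Assume (1), and that $0\le V\le1$. If $n$ is large and $r\ge2\lceil256\log n\rceil+6$, then $R_n(r)\le Cn^{-1}\log n$.*

Here the design and the bounded function $\bar g$ are arbitrary. In high dimensions a small group of points can be the nearest neighbors of a much larger group, the "hubs" of Radovanović, Nanopoulos, and Ivanović (2010). We use this to obtain one-way weights from a symmetric kernel.

To describe the passage between the two theorems, put $\delta(v)=\min(v,1-v)$. Suppose that $V\in(0,1)$ has a three times continuously differentiable density such that, for some $\gamma>0$,

$$c\,\delta^{\gamma-1}\le\rho\le C\delta^{\gamma-1},\qquad|(\log\rho)^{(j)}|\le C\delta^{-j}\quad(j=1,2,3). \tag{4}$$

Condition (4) implies (3b) when $\gamma<2/5$, and (3c) when $\gamma>2/5$.

**Theorem 2.3** *Assume (1) and (4) with $\gamma\ne2/5$, and let $\theta=\max\{4/5,(6+3\gamma)/(7+5\gamma)\}$. For all large $n$ and all $r\ge1$,*

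$$c\max\Big\{e^{-Cr}n^{-\theta},\frac{\log n}n\Big\}\le R_n(r)\le C\max\Big\{e^{-cr}n^{-\theta},\frac{\log n}n\Big\}.$$

*For $r=1$ the upper bound is attained by a regressor $\phi(V)$ that does not depend on $n$.*

In particular, the exponent can be improved along a sequence $r=r_n$ if and only if $r_n/\log n$ is bounded away from 0. Letting $\gamma\downarrow0$ shows that $6/7$ cannot be replaced by a smaller exponent in (3a).

Finally, we allow the bandwidths to depend on the responses.

**Theorem 2.4** *Assume (1) and (2), with $u\sim N(0,\sigma^2)$ independent of $X$, and $EV^2<\infty$. Suppose that $k\le n$ and $|X_{is}|\le n^a$ for a fixed $a>0$, and let $\mathcal T=[0,n^a]^k$. If $\hat t$ minimizes $CV$ over $\mathcal T$, then*

$$EL(\hat t)\le2\inf_{t\in\mathcal T}EL(t)+Ckn^{-1}\log n.$$

*If one of (3a)–(3c) holds, then for large $n$ every data-driven $\hat t\in\mathcal T$ satisfies*

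$$EL(\hat t)\ge C^{-k}n^{-\theta}-Ckn^{-1}\log n.$$

The first inequality is a version, allowing growing dimension, of the optimality results of Härdle and Marron (1985) and Li (1987). When $\bar X$ is bounded, all our constructions meet the bounds on $X$ and $t$ with $a=2$. With normal errors, cross-validation therefore attains $n^{-\theta}$ with the single regressor of theorem 2.3, and $n^{-1}\log^2n$ with the regressors of theorem 2.2.

## III. Examples and Limitations

In the simulations of Hall et al. (2007), $V$ is the sum of a binary and a standard normal regressor. Its density is bounded, so (3c) holds. No fixed number of irrelevant regressors, however correlated with the relevant ones, can give a rate faster than $n^{-4/5}$. The same is true if $\bar X$ has a bounded density on $[0,1]$ and $\bar g\in C^2[0,1]$ has only nondegenerate critical points, since then $\int\rho^{5/3}\le C\int|\bar g'|^{-2/3}<\infty$.

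Faster rates arise when $\bar g$ is very flat at its extremes. Let $\bar X$ be uniform on $[0,1]$ and $\bar g(x)=x^m/\{x^m+(1-x)^m\}$. Then (4) holds with $\gamma=1/m$, and theorem 2.3 gives table 1. For $m\ge3$, one irrelevant regressor gains a power of $n$ over the classical rate $n^{-4/5}$ for the regression on $\bar X$ alone.

TABLE 1.—BEST EXPONENT WITH A FIXED NUMBER OF IRRELEVANT REGRESSORS

| $m$ | 1 | 2 | 3 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $\theta$ | 4/5 | 4/5 | 21/26 | 9/11 | 21/25 | $\to6/7$ |

The results have four limitations.

- The lower bounds concern the untrimmed risk. A weight function that discards the extreme values of $V$ can hide the bias, as happens with a uniform design and a linear $\bar g$.
- They concern symmetric local constant weights. Local linear estimators, and metrics that vary with the evaluation point, are not covered.
- Our constructions use $\bar g$. They show that the lower bounds are sharp, and are not offered as procedures.
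- We have not matched the constants multiplying $r$ in theorem 2.3, or treated possible logarithmic factors at $\gamma=2/5$.

## APPENDIX

### PROOF OF THEOREM 2.1

Put $b_i=V_i-\sum_jS_{ij}V_j$, $B=n^{-1}\sum_ib_i^2$, and $N=\sum_{i,j}S_{ij}^2$. By (1) and (2), the conditional risk is at least $B+\sigma_0^2N/n$. Define $\beta$ by $\theta=\beta/(\beta+1)$. Then $\beta$ equals $6$, $(6+3\gamma)/(1+2\gamma)$, and $4$ in the three cases.

*Step (i): Preparations.* Let $z_i=(t_s^{1/2}X_{is})_{s\le k}$, so that $W_{ij}=\exp(-|z_i-z_j|^2)$. Partition $\mathbb R^k$ into unit cubes, or cells, indexed by $a\in\mathbb Z^k$. Let $\pi_a$ be the fraction of the $z_i$ in cell $a$, and $n_i$ the number of points in the cell containing $z_i$. For distinct points in one cell, $W_{ij}\ge e^{-k}$. For points in cells $a$ and $a'$,

$$W_{ij}\le\omega(a-a'),\qquad\omega(a)=\prod_s\exp\{-(|a_s|-1)_+^2\},\qquad\sum_a\omega(a)^{1/2}\le C^k.$$

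We claim that for every $j$,

$$\sum_iS_{ij}\le C^k,\qquad\sum_i(S_{ij}/n_i)^{1/2}\le C^k. \tag{A1}$$

The argument combines the covering device of Devroye and Wagner (1980) with the cones of Stone (1977). If $n_i\ge2$, then $d_i\ge e^{-k}n_i/2$, so $S_{ij}\le2e^k\omega(a-a')/n_i$. Summing cell by cell bounds the contribution of these $i$ to both sums.

It remains to show that $\sum S_{ij}^{1/2}\le C^k$ over the isolated points, those with $n_i=1$. Move the origin to $z_j$. Each cell has at most one isolated point, so $\sum\exp(-\|z_i\|_1/4)\le C^k$ over these points. In particular, at most $C^k$ of them have $|z_i|\le\sqrt k$.

Divide the others among at most $7^k$ cones, within each of which all angles have cosine at least $3/4$. Let $z_l$ be a shortest of these points in a given cone. Every other $z_i$ in that cone satisfies

$$S_{ij}\le W_{ij}/W_{il}=\exp(|z_l|^2-2z_i\cdot z_l)\le\exp(-|z_i||z_l|/2)\le\exp(-\|z_i\|_1/2).$$

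This proves (A1).

In all three cases there is a Borel set $A$ with $\mu(A)=2\eta>0$ and $\mu(A\cap I)\le C|I|$ for every interval $I$. Let $\mu_n$ be the empirical law of the $V_i$. Let $\Omega_n$ be the event that $\mu_n$ and $\mu$ differ by at most $n^{-1/3}$ on all sets $I$ and $A\cap I$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $P(\Omega_n)\to1$. We work on $\Omega_n$ with $n$ large, so that $\mu_n(A)\ge\eta$. Call $i$ regular if $V_i\in A$, and let $n\pi_*$ be the largest number of regular indices in one cell.

*Step (ii): The variance.* Let $\mathcal P$ be the set of indices lying in cells where a fraction at least $\eta/2$ of the indices are regular. Then $|\mathcal P|\ge\eta n/2$, and $n_i\le2n\pi_*/\eta$ on $\mathcal P$. By Hölder's inequality and (A1),

$$|\mathcal P|^3=\Big(\sum_{i\in\mathcal P}\sum_jS_{ij}\Big)^3\le\Big(\sum_{i\in\mathcal P}\sum_jS_{ij}^{1/2}\Big)^2N\le C^kn^3\pi_*N.$$

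Hence

$$N\ge C^{-k}/\pi_*. \tag{A2}$$

If $\pi_*\le n^{-1/4}$, this proves the theorem. From now on we may therefore assume that $\pi_*\ge6n^{-1/3}$.

*Step (iii): A conservation law.* Symmetry of $W$ gives, for every $v$,

$$\sum_{i:V_i>v}d_ib_i=\sum_{i,j:\,V_i>v\ge V_j}W_{ij}(V_i-V_j). \tag{A3}$$

This is the familiar identity for the current across a cut in an electrical network (Doyle & Snell, 1984). Let $Q$ be $9e^kn^{-2}$ times the maximum of (A3) over $v$. The Cauchy–Schwarz, Hölder, and Young inequalities, in that order, give

$$Q^2\le C^kB\,n^{-3}\sum_id_i^2\le C^kB\sum_a\pi_a(\omega*\pi)_a^2\le C^kB\sum_a\pi_a^3. \tag{A4}$$

Let $T$ be a nonempty set of indices from one cell. Let $I_T$ be the closed interval between the $\lceil|T|/3\rceil$th smallest and the $\lceil|T|/3\rceil$th largest of the $V_i$, $i\in T$. It contains at least a third of these values. All terms on the right of (A3) are nonnegative, so taking $v$ to be the left endpoint of $I_T$ gives

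$$(|T|/n)^2|I_T|\le Q. \tag{A5}$$

Apply this to the $n\pi_*$ regular indices of a maximizing cell. Then $\mu(A\cap I_T)\ge\pi_*/6$, so $|I_T|\ge c\pi_*$ and

$$Q\ge c\pi_*^3. \tag{A6}$$

*Step (iv): The cell masses.* We show that

$$\sum_a\pi_a^3\le CQ^{2-\beta/3}. \tag{A7}$$

Under (3a) this is trivial. In the other cases, let $F(x)=\sum_a\pi_a1(\pi_a\ge x)$, and fix $x\ge\pi_*$. For each cell with $\pi_a\ge x$, let $I_a$ be the interval $I_T$ formed from all its indices. Let $U$ be the union of these intervals.

Each $I_a$, and hence each component of $U$, has $\mu_n$-mass at least $x/3\ge2n^{-1/3}$. Its $\mu$-mass is therefore at least half its $\mu_n$-mass. It follows that $F(x)\le3\mu_n(U)\le6\mu(U)$ and, by (A5), that $|I_a|\le6Q\mu(I_a)/x^3$.

A minimal subfamily of the $I_a$ with union $U$ covers no point more than twice. Thus $|U|\le12Q\mu(U)/x^3$. Now $\mu(U)\le y|U|+P\{\rho(V)>y\}$ for every $y>0$, and the choice $y=x^3/(24Q)$ gives

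$$F(x)\le12P\{\rho(V)>x^3/(24Q)\},\qquad x\ge\pi_*. \tag{A8}$$

With $\bar\pi=\max_a\pi_a\ge\pi_*$, we have

$$\sum_a\pi_a^3=\int_0^{\bar\pi}2xF(x)\,dx\le\pi_*^2+\int_{\pi_*}^{\bar\pi}2xF(x)\,dx.$$

Under (3c), (A6) and (A8) bound this by $CQ^{2/3}(1+\int\rho^{5/3})$, which is (A7).

Under (3b), put $\alpha=\gamma/(1-\gamma)<2/3$. The same bounds give $\sum\pi_a^3\le CQ^\alpha\bar\pi^{2-3\alpha}$. Also $\bar\pi\le F(\bar\pi)\le C(Q/\bar\pi^3)^\alpha$, so $\bar\pi\le CQ^{\alpha/(1+3\alpha)}$. Hence $\sum\pi_a^3\le CQ^{3\alpha/(1+3\alpha)}$. Since $3\alpha/(1+3\alpha)=2-\beta/3$, this is again (A7).

*Step (v): Conclusion.* By (A4), (A6), and (A7), $B\ge C^{-k}Q^{\beta/3}\ge C^{-k}\pi_*^\beta$. Together with (A2), this bounds the conditional risk below by

$$C^{-k}\{\pi_*^\beta+(n\pi_*)^{-1}\}\ge C^{-k}n^{-\theta}.\qquad\blacksquare$$

### PROOF OF THEOREM 2.2

In this proof and the next, $\bar X$ is smoothed out. We build $\tilde X$ from $V$ and independent randomization, so (2) holds. Both proofs condition on the evaluation point.

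*Step (i): A ratio bound.* Let $0\le V\le1$. Let $w_j\ge0$ be i.i.d. weights for the other $n-1$ observations, each depending only on that observation's $\bar X_j$ and randomization. Put $\hat m=\sum w_jY_j/\sum w_j$. If the denominator vanishes, let $\hat m$ be any convex combination of the $Y_j$ determined by the regressors. With $\bar m=E(wV)/Ew$,

$$E(\hat m-\bar m)^2\le\frac{CE(w^2)}{n(Ew)^2}. \tag{A9}$$

Indeed, on the event $\sum w_j\ge(n-1)Ew/2$, it suffices to take the variance of the centered sum $\sum w_j(Y_j-\bar m)$. By Chebyshev's inequality, the complement has probability at most the right side of (A9). On it we use the fact that every convex combination of the $Y_j$ has bounded conditional second moment.

*Step (ii): The regressors.* By the randomized probability integral transform, write $V$ as a nondecreasing function of a uniform variable $U$. An observation has level $\ell\ge1$ if $2^{-\ell-1}<\delta(U)\le2^{-\ell}$, and its sign is $s=\operatorname{sign}(U-1/2)$. Each pair $(\ell,s)$ has probability $2^{-\ell-1}$.

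Let $v_\ell^\pm$ be the mean of $V$ given level $\ell$ and sign $\pm1$. At level $\ell$ we have $v_{\ell+1}^-\le V\le v_{\ell+1}^+$. We can therefore choose $y=y(U)\in[-\log n,\log n]$ with

$$\Big|\frac{e^yv_{\ell+1}^++e^{-y}v_{\ell+1}^-}{e^y+e^{-y}}-V\Big|\le n^{-2}. \tag{A10}$$

Take an orthonormal basis $e_0,e_1,e_2,e_0',e_1'$ of $\mathbb R^5$. Read the subscripts of $e$ modulo 3 and those of $e'$ modulo 2. Let $m=\lceil256\log n\rceil$, and let $\xi$ be independently uniform on $\{\pm m^{-1/2}\}^m$. The $2m+6$ regressors are

$$\tilde X'=ye_\ell+se_{\ell-1}+(\log^2n-y^2)^{1/2}e'_\ell,\qquad\tilde X''=n^22^{-\ell}\begin{cases}(1,\xi,0),&\ell\text{ even},\\(1,0,\xi),&\ell\text{ odd}.\end{cases}$$

All have bandwidth 1.

*Step (iii): The risk.* Fix an evaluation point at level $\ell\le\log_2n$. By Hoeffding's inequality, $\xi\cdot\xi_j\le1/8$ for all other observations $j$, except with probability at most $ne^{-m/128}\le1/n$.

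Put $x=2^{\ell-\ell_j}$, and consider $|\tilde X''-\tilde X''_j|^2/(n^22^{-\ell})^2$. It equals $3/2$ if $\ell_j=\ell+1$. Otherwise $x\le1/4$ or $x\ge1$, and it is at least $2-9x/4+2x^2\ge25/16$.

The vectors $\tilde X'$ all have squared length $1+\log^2n$. So any observation off level $\ell+1$ has at most $\exp(-n^2/32+2+2\log^2n)$ times the weight of any observation on it. For $j$ on level $\ell+1$, we have $\tilde X'\cdot\tilde X_j'=ys_j$.

Hence the estimator differs by $O(1/n)$ in mean square from the average $\hat m$ with weights

$$w_j=1(\ell_j=\ell+1)\,e^{ys_j-|y|},$$

where we take $\hat m$ to be the estimator itself if level $\ell+1$ is empty. These weights satisfy $w\le1$ and $Ew\ge2^{-\ell-2}$, and $\bar m$ is the ratio in (A10). By (A9), the mean squared error at level $\ell$ is at most $C2^\ell/n$.

Level $\ell$ has probability $2^{-\ell}$, and the levels above $\log_2n$ have total probability at most $2/n$. Summing over the levels gives $Cn^{-1}\log n$. $\blacksquare$

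### PROOF OF THEOREM 2.3

*Step (i): The lower bound.* The first term comes from theorem 2.1. For the second, let $N_i=\#\{j\ne i:V_j\le4V_i\}$. If $|b_i|\le V_i$, then $\sum_jS_{ij}V_j\le2V_i$, so these $N_i$ observations carry at least half the weight. The conditional risk at $i$ is therefore at least $\min\{V_i^2,\sigma_0^2/(4N_i)\}$.

Given $V_i$, we have $N_i\le CnV_i^\gamma$ with probability at least $1/2$. Thus

$$EL(t)\ge c\int_{n^{-1/(2+\gamma)}}^{1/2}\frac{v^{\gamma-1}}{nv^\gamma}\,dv\ge\frac{c\log n}n.$$

For the upper bound, it suffices to prove $R_n(m+1)\le Ce^{-cm}n^{-\theta}$ for $0\le m\le\log n$. Monotonicity in $r$ and theorem 2.2 then cover the remaining $r$, after decreasing $c$.

*Step (ii): The first regressor.* Let $Z=\phi(V)$, where $\phi$ is an increasing bijection of $[0,1]$ chosen as follows.

- If $\gamma>2/5$, take $\phi'\propto\{v(1-v)\}^{-1/2}$ and put $\kappa=2$.
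- If $\gamma<2/5$, take $\phi'\propto[\rho(v)\{v(1-v)\}^{-\varepsilon}]^{2/3}$ with $0\le\varepsilon\le\gamma/2$, and put $\kappa=3/(1+2\gamma-2\varepsilon)$.

All constants below are uniform in $\varepsilon$. Let $G=\phi^{-1}$, let $f=\rho(G)G'$ be the density of $Z$, and put $\nu=\kappa\gamma$. In both cases $\phi'\asymp\delta^{1/\kappa-1}$, so $\delta(G)\asymp\delta^\kappa$. Applying (4) and the chain rule, we obtain

$$G'\asymp\delta^{\kappa-1},\qquad f\asymp\delta^{\nu-1},\qquad|(\log G')^{(j)}|+|(\log f)^{(j)}|\le C\delta^{-j}\quad(j=1,2,3). \tag{A11}$$

Put $\Lambda=\frac12\log(f^2G')$. When $\gamma<2/5$, $f^2G'$ is proportional to $\{G(1-G)\}^{2\varepsilon}$, and so $|\Lambda'|\le C\varepsilon/\delta$.

*Step (iii): The other regressors.* These are noise whose scale depends on $Z$. That such noise rescales Gaussian kernel weights is known in manifold learning (Landa, Coifman, & Kluger, 2021). We choose the scale so as to cancel bias.

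Let $h\le\tau\le1/4$. Take a smooth cutoff $0\le\chi\le1$ that vanishes where $\delta\le\tau/2$, equals 1 where $\delta\ge\tau$, and has $|\chi^{(j)}|\le C\tau^{-j}$. Define $\Psi$ by $\Psi'=\chi\Lambda'$ and $\min\Psi=0$. Suppose that $m\ge1$ and $\max\Psi\le m/4$, as step (v) will ensure. Define $q(z)\in[0,1]$ by

$$q-\log\cosh q=2\Psi/m.$$

On $[0,1]$, the left side is at least $q/2$ and has derivative between $1/5$ and 1. Hence $q\le4\Psi/m$, and $|q^{(j)}|\le Cm^{-1}\max(\delta,h)^{-j}$ for $j=1,2,3$.

We use $Z$ with bandwidth $h$, and $q(Z)^{1/2}\xi_1,\ldots,q(Z)^{1/2}\xi_m$ with bandwidth 1, where the $\xi_s$ are independent random signs. Fix an evaluation point $(z,\xi)$. Up to a factor depending only on $z$, an observation $(y,\xi')$ has weight

$$w=\exp\big[-(y-z)^2/(2h^2)-mq(y)/2+\{q(z)q(y)\}^{1/2}\xi\cdot\xi'\big].$$

We normalize so that the average of $w$ over $\xi'$ is $K(y)=e^{-(y-z)^2/(2h^2)}a(y)$ with $a(z)=1$. Then

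$$\log a(y)=m[\Phi\{q(z)q(y)\}-q(y)/2]+\text{constant},\qquad\Phi(x)=\log\cosh\sqrt x.$$

The function $\Phi$ is smooth on $[0,1]$. Differentiation gives

$$(\log a)'(z)=-\Psi'(z),\qquad|(\log a)^{(j)}|\le C\max(\delta,h)^{-j}\quad(j=1,2,3). \tag{A12}$$

Since $\cosh2x/\cosh^2x\le e^{x^2}$, the average of $w^2$ over $\xi'$ is at most $JK(y)^2$, where

$$J=\exp\{16(\max\Psi)^2/m\}.$$

When no noise regressors are used, we set $\Psi=0$, $a=1$, and $J=1$.

*Step (iv): Bias and variance.* By symmetry take $z\le1/2$, and put $\Delta=\max(z,h)$. From (A12), $K\ge c$ for $|y-z|\le h$, and $K\le Ce^{-(y-z)^2/(4h^2)}$ everywhere. Integrating over $[z+h/2,z+h]$ gives

$$Ew=\int Kf\ge ch\Delta^{\nu-1}.$$

As $E(w^2)\le CJEw$, the bound (A9) integrates over $z$ to at most $CJ/(nh)$.

The bias $\bar m-G(z)$ equals

$$\frac1{Ew}\int e^{-(y-z)^2/(2h^2)}H(y)\,dy,\qquad H=\{G-G(z)\}fa.$$

For $R\ge\Delta/2$, the integral of $|G-G(z)|f$ over $|y-z|\le2R$ is at most $CR^{\kappa+\nu}$. Summing over dyadic values of $R$, the region $|y-z|>\Delta/2$ contributes at most $C\Delta^{\kappa+\nu}(h/\Delta)^4$ to the displayed integral. If $z\le h$, the remaining region contributes at most $Ch^{\kappa+\nu}$.

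If $z>h$, then (A11) and (A12) give $|H^{(j)}|\le Cz^{\kappa+\nu-1-j}$ on $|y-z|\le z/2$, for $j\le3$. Moreover,

$$H(z)=0,\qquad H''(z)=2f(z)G'(z)\{\Lambda'(z)-\Psi'(z)\}.$$

In a Taylor expansion of $H$, the linear term integrates to zero. We conclude that

$$|\bar m-G(z)|\le\begin{cases}Ch^2\Delta^{\kappa-2}&\text{always},\\Ch^3\Delta^{\kappa-3}&\text{if }\Psi'(z)=\Lambda'(z).\end{cases} \tag{A13}$$

*Step (v): Tuning.* Let $\zeta>0$ be a small constant.

Suppose first that $\gamma<2/5$. Take $\varepsilon=\zeta m/\log n$ and $\beta'=2\kappa+\nu$. With $\beta$ as in the proof of theorem 2.1,

$$\beta+\varepsilon\le\beta'=\frac{6+3\gamma}{1+2\gamma-2\varepsilon}\le\frac{6+3\gamma}{1+\gamma}<6.$$

Set $\tau=h=n^{-1/(\beta'+1)}$. Then $\max\Psi\le C\varepsilon\log n=C\zeta m$, which is at most $m/4$ for small $\zeta$, and $J\le e^{C\zeta^2m}$. If $m=0$, then $\Lambda'=0$, so $\Psi=0$ is consistent with step (iii). By (A13), the integrated squared bias is at most

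$$Ch^{2\kappa}\int_0^hz^{\nu-1}dz+Ch^6\int_h^{1/2}z^{\beta'-7}dz\le Ch^{\beta'}.$$

Since $\beta'/(\beta'+1)\ge\theta+\varepsilon/49$, the risk is at most

$$Cn^{-\theta}\exp(-\zeta m/49+C\zeta^2m).$$

For small $\zeta$ this is the required bound.

Now suppose that $\gamma>2/5$. With $Z$ alone, (A13) bounds the risk by $C\{h^4+(nh)^{-1}\}$, which is $Cn^{-4/5}$ at $h=n^{-1/5}$. This settles all $m$ with $e^{-\zeta m}>1/4$.

For the other $m$, take $\tau=e^{-\zeta m}$ and $h=(n\tau^\nu)^{-1/5}$. For small $\zeta$ we have $h^2\le\tau^{2+\nu}$, and again $\max\Psi\le C\zeta m\le m/4$. By (A13), the risk is at most

$$C\{h^4\tau^\nu+h^6\tau^{-2}+J/(nh)\}\le Cn^{-4/5}\exp(-\nu\zeta m/5+C\zeta^2m).$$

A small $\zeta$ again gives the required bound. In both cases, $\phi$ does not depend on $n$ when $m=0$. $\blacksquare$

### PROOF OF THEOREM 2.4

*Step (i): Discretization.* Rescale so that $\sigma=1$. We have $|\partial S_{ij}/\partial t_s|\le4n^{2a}S_{ij}$. So there is a grid $\mathcal N\subset\mathcal T$, with $\log|\mathcal N|\le Ck\log n$, such that rounding $t$ to $\mathcal N$ changes each $\hat g_{-i}$ by at most $n^{-3}\max_j|Y_j|$. The resulting changes in $L$ and $CV$ are bounded uniformly in $t$ by a variable with mean $O(n^{-2})$.

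Condition on the regressors, and write $e=Su-b$. Then

$$nL=|e|^2,\qquad nCV=|u|^2-2u^\top e+|e|^2.$$

We shall use the following consequence of Jensen's inequality: if $Ee^{\Gamma_t}\le1$ for each $t\in\mathcal N$, then $E\max_t\Gamma_t\le\log|\mathcal N|$.

*Step (ii): The lower bound.* A Gaussian integral gives

$$Ee^{-|e|^2/2}=\det(I+SS^\top)^{-1/2}\exp\{-b^\top(I+SS^\top)^{-1}b/2\}. \tag{A14}$$

The rows of $S$ sum to 1, so (A1) implies $\|S\|_{\rm op}^2\le C^k$. Using $\log(1+x)\ge x/(1+x)$, we see that (A14) is at most $\exp(-C^{-k}E|e|^2)$.

Take $\Gamma_t=C^{-k}E|e|^2-|e|^2/2$, and apply theorem 2.1 on $\Omega_n$. This proves the second inequality.

*Step (iii): The upper bound.* The matrix $S$ is stochastic, is similar to a symmetric matrix, and has zero diagonal. Its eigenvalues $\lambda_j$ therefore lie in $[-1,1]$ and sum to zero. Put $D=\sum\lambda_j^2$ and $\vartheta=1/10$. The change of variables $u\mapsto u-\vartheta e$ gives

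$$E\exp(\vartheta u^\top e-\vartheta^2|e|^2/2)=\prod_j(1-\vartheta\lambda_j)^{-1}\le e^{\vartheta^2D}.$$

By Weyl's (1949) inequality between eigenvalues and singular values,

$$\det(I+SS^\top)\ge\prod_j(1+\lambda_j^2)\ge e^{D/2}.$$

So (A14) is at most $e^{-D/4}$, and Jensen's inequality gives $E\exp(-2\vartheta^2|e|^2)\le e^{-\vartheta^2D}$. Combining the two exponential bounds by the Cauchy–Schwarz inequality,

$$E\exp\{(2u^\top e-|e|^2/2)/40\}\le1.$$

Hence $E\max_{\mathcal N}(2u^\top e-|e|^2/2)\le40\log|\mathcal N|$. Finally,

$$nL/2=(nCV-|u|^2)+(2u^\top e-|e|^2/2),$$

and $E\{nCV(t)-|u|^2\}=nEL(t)$ for nonrandom $t$, because $\operatorname{tr}S=0$. Since $CV(\hat t)\le CV(t)$, the first inequality follows. $\blacksquare$
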